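# Sparse weight matrices with prescribed eigenvalues and singular values for Echo State Networks

Claude

*Autonomous unpublished manuscript*

Keywords: Echo State Networks, sparse matrices, Givens rotations, Weyl–Horn theorem

This article shows that every real $N\times N$ matrix has the same eigenvalues and the same singular values as a five-diagonal matrix with at most four nonzero entries per row and column. Hence one fixed sparse reservoir topology realizes all pairs of spectra that a dense reservoir can have. The matrix is a product of $N-1$ Givens rotations and a diagonal matrix. For generic spectra the angles are unique, a globally convergent iteration computes them, and explicit input weights give full memory. The number of rotations is optimal, and the number of connections, $4N-4$, is optimal up to an additive constant.

## 1. Introduction

An *Echo State Network* (ESN) is a recurrent neural network in which only the output weights are trained (Jaeger (2001a)). Its recurrent weight matrix therefore has to be designed, and three features guide the design. The eigenvalues fix the frequencies and time scales of the echoes. The singular values fix the damping in a single step and certify stability. The number of nonzero entries fixes the cost of running the network.

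The known sparse designs do not control both spectra. Ozturk et al. (2007) prescribe the eigenvalues through a companion matrix, which leaves no choice of singular values. Strauß et al. (2012) set the goal of a sparse matrix with predefined eigenvalues, predefined singular values and a long memory. They multiply a diagonal matrix by Givens rotations. This fixes the singular values, but determines the eigenvalues only in special cases, such as their RingOfNeurons and ChainOfNeurons.

For dense matrices, the possible pairs of spectra were determined by Weyl (1949) and Horn (1954). The constructions that follow Horn's proof give essentially triangular matrices, which can have about $N^2/2$ nonzero entries.

We prove that four connections per neuron suffice for every possible pair of spectra, and that three do not. The topology, which we call the *LadderOfNeurons*, does not depend on the spectra. The main idea is to sort the singular values along the ladder. The design problem then becomes a fixed point equation for a monotone map on positive definite matrices, and Weyl's inequalities are exactly what keeps the fixed point from degenerating.

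Section 2 collects the background. Section 3 contains the construction and the proof of the main theorem. In section 4 we show that the algorithm converges, that the ladder can replace any linear reservoir, and that it is essentially as sparse as possible. Section 5 gives examples.

## 2. Echo State Networks

We consider $N\ge2$ hidden neurons, one input and a linear readout:

$$x(n+1)=f\big(Wx(n)+w^{in}u(n+1)\big),\qquad y(n)=w^{out}x(n). \tag{1}$$

For $f=\tanh$, the network has the Echo State property if the largest singular value of $W$ is less than 1 (Jaeger (2001a)). For $f=\mathrm{id}$ and zero initial state, $x(n)=\sum_{j\ge0}W^jw^{in}u(n-j)$. The memory is then governed by

$$M(W,w^{in}):=(w^{in}\,|\,Ww^{in}\,|\,\dots\,|\,W^{N-1}w^{in}). \tag{2}$$

We call $w^{in}$ *cyclic* if this matrix is regular. For a stable linear network with regular $W$ and i.i.d. inputs, this is equivalent to maximal short term memory (Jaeger (2001b)).

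**Definition 1.** *Spectral data* $(\lambda,\sigma)$ consist of numbers $\sigma_1\ge\dots\ge\sigma_N\ge0$ and the roots $\lambda_1,\dots,\lambda_N$ of a real monic polynomial $p$. The roots are ordered by decreasing modulus, with conjugate pairs adjacent. The data are *admissible* if

$$|\lambda_1\cdots\lambda_k|\le\sigma_1\cdots\sigma_k\quad(1\le k<N),\qquad|\lambda_1\cdots\lambda_N|=\sigma_1\cdots\sigma_N. \tag{3}$$

They are *strict* if, in addition, all $N-1$ inequalities are strict.

Strict data satisfy $\sigma_{N-1}>0$ and $\sigma_1>\sigma_N$.

**Theorem 2** (Weyl (1949), Horn (1954); for real matrices see Li and Mathias (2001)). A real matrix with eigenvalues $\lambda$ and singular values $\sigma$ exists if and only if $(\lambda,\sigma)$ is admissible.

We use only the necessity of (3). Below, $e_1,\dots,e_N$ is the standard basis, $F_k:=\operatorname{span}(e_1,\dots,e_k)$, $F_0:=\{0\}$ and $\Sigma:=\operatorname{diag}(\sigma_1,\dots,\sigma_N)$. The group of upper triangular matrices with positive diagonal is $\mathcal T$. We write $H\preceq H'$ if $H'-H$ is positive semidefinite, and $\|x\|_H^2:=x^THx$.

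## 3. Construction

### 3.1. The LadderOfNeurons

For angles $\varphi=(\varphi_1,\dots,\varphi_{N-1})$, let $G_k$ be the Givens rotation that acts on the coordinates $k,k+1$ by

$$\begin{pmatrix}\cos\varphi_k&-\sin\varphi_k\\ \sin\varphi_k&\cos\varphi_k\end{pmatrix}.$$

Put $D:=\operatorname{diag}(\sigma_1,\dots,\sigma_{N-1},\varepsilon\sigma_N)$, where $\varepsilon=-1$ if $\lambda_1\cdots\lambda_N<0$ and $\varepsilon=1$ otherwise. The LadderOfNeurons has the weight matrix

$$W(\varphi):=U(\varphi)D,\qquad U(\varphi):=(G_1G_3G_5\cdots)(G_2G_4G_6\cdots). \tag{4}$$

Both brackets are block diagonal with blocks of size at most 2. So $W(\varphi)$ is five-diagonal, with at most four nonzero entries per row and column and at most $4N-4$ in total. For $N=6$ the pattern is

$$\begin{pmatrix}*&*&*&&&\\ *&*&*&&&\\ &*&*&*&*&\\ &*&*&*&*&\\ &&&*&*&*\\ &&&*&*&*\end{pmatrix}.$$

The singular values of $W(\varphi)$ are $\sigma$ for all angles. The main result says that the angles can produce all eigenvalues permitted by (3).

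**Theorem 3** (Sparse Weyl–Horn theorem).

(a) For all admissible data there is $\varphi\in[0,\pi]^{N-1}$ such that $W(\varphi)$ has eigenvalues $\lambda$ and singular values $\sigma$.

(b) For strict data, this $\varphi$ is unique and lies in $(0,\pi)^{N-1}$. Conversely, if $\sigma_{N-1}>0$ and $\sigma_1>\sigma_N$, then $W(\varphi)$ has strict data for every $\varphi\in(0,\pi)^{N-1}$.

(c) For strict data, $w^{in}:=U(\varphi)e_N$ is cyclic. This vector has at most three nonzero entries.

The proof works with the product in natural order,

$$K(\varphi):=G_1G_2\cdots G_{N-1}D. \tag{5}$$

Because of the next lemma, it gives existence, uniqueness and cyclicity for every order of the rotations.

**Lemma 4.** Let $D$ be any diagonal matrix, and let $W=UD$, where $U$ is the product of $G_1,\dots,G_{N-1}$ in any order. Then $W$ and $K(\varphi)$ have the same characteristic polynomial. If $D$ is regular, they are similar through a matrix that fixes $e_N$.

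*Proof.* By continuity, it suffices to treat regular $D=\operatorname{diag}(d_1,\dots,d_N)$. Put $\Delta_k:=\operatorname{diag}\big(\frac{d_k}{d_{k+1}}I_k,\,I_{N-k}\big)$. Then $D=d_N\Delta_1\cdots\Delta_{N-1}$, and $\Delta_k$ commutes with $G_j$ for $j\ne k$. Hence $W/d_N$ is the product of the matrices $g_k:=G_k\Delta_k$ in the given order. Moreover, $g_j$ and $g_k$ commute if $|j-k|\ge2$.

Suppose that the product contains the contiguous block $h=g_1\cdots g_k$, where $k\le N-2$. This block commutes with all other factors except $g_{k+1}$. If it stands to the right of $g_{k+1}$, move it to the right end and conjugate by $h$, which brings it to the left end. In either case we can now move it directly in front of $g_{k+1}$. Induction on $k$ leads to $g_1\cdots g_{N-1}=K(\varphi)/d_N$. Every conjugating matrix $h$ fixes $e_N$. $\square$

We call a real matrix $A$ *proper* if it is upper Hessenberg with positive subdiagonal, that is, $a_{ij}=0$ for $i>j+1$ and $a_{j+1,j}>0$. Conjugation by $\mathcal T$ preserves this property. We need three standard facts.

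**Lemma 5.**

(a) Proper matrices with the same characteristic polynomial are conjugate under $\mathcal T$.

(b) The proper orthogonal matrices are exactly the products $G_1\cdots G_{N-1}\operatorname{diag}(1,\dots,1,\pm1)$ with $\varphi\in(0,\pi)^{N-1}$. The angles are determined by the matrix.

(c) Let $V$ be a real or complex invariant subspace of codimension $m$ of a proper matrix. Then the classes of $e_1,\dots,e_m$ form a basis of the quotient by $V$.

*Proof.* If $A$ is proper, then $M=M(A,e_1)$ lies in $\mathcal T$ and $M^{-1}AM$ is the companion matrix. This gives (a). The class of $e_1$ is cyclic in the quotient, so the classes of $e_1,Ae_1,\dots,A^{m-1}e_1$ form a basis. These vectors span the same space as $e_1,\dots,e_m$, which gives (c).

The first column of a proper orthogonal $Q$ is $(\cos\varphi_1,\sin\varphi_1,0,\dots,0)^T$ for a unique $\varphi_1\in(0,\pi)$. Then $G_1^TQ=1\oplus Q'$ with $Q'$ proper and orthogonal. This step is reversible, and (b) follows by induction. $\square$

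### 3.2. Existence of the angles

Assume first that the data are strict and $\sigma_N>0$. Let $A$ be the companion matrix of $p$ with $Ae_k=e_{k+1}$ for $k<N$. We look for $C\in\mathcal T$ such that

$$CAC^{-1}\Sigma^{-1}\ \text{ is orthogonal.} \tag{6}$$

By Lemma 5(b), this means $CAC^{-1}=K(\varphi)$ for some $\varphi\in(0,\pi)^{N-1}$. The sign $\varepsilon$ is forced by the determinant.

Put $\gamma_0:=\sigma_1^{-2}$ and $\gamma_k:=\sigma_{k+1}^{-2}-\sigma_k^{-2}$ for $1\le k<N$. These numbers are nonnegative because the singular values are sorted. For positive definite $H$, define the symmetric matrix $\Phi(H)$ by

$$\|x\|^2_{\Phi(H)}:=\sum_{k=0}^{N-1}\gamma_k\min_{y\in F_k}\|A(x+y)\|_H^2. \tag{7}$$

The map $\Phi$ is monotone with respect to $\preceq$, and $\Phi(tH)=t\Phi(H)$ for $t>0$.

Write $A^THA=R^TR$ with $R\in\mathcal T$. Since $RF_k=F_k$, the $k$-th minimum in (7) equals $\sum_{j>k}(Rx)_j^2$. Since $\sum_{k<j}\gamma_k=\sigma_j^{-2}$, we obtain

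$$\Phi(H)=R^T\Sigma^{-2}R,\qquad\det\Phi(H)=\frac{(\det A)^2}{(\sigma_1\cdots\sigma_N)^2}\det H. \tag{8}$$

This computation uses only that $A$ is regular. It shows that $\Phi$ is analytic and, by (3), preserves determinants.

Let $H=C^TC$ with $C\in\mathcal T$. By uniqueness of the Cholesky factor, $\Phi(H)=H$ is equivalent to $R=\Sigma C$. This says $(CA)^T(CA)=(\Sigma C)^T(\Sigma C)$, which is (6). So the solutions of (6) correspond exactly to the fixed points of $\Phi$.

**Lemma 6.** For strict data with $\sigma_N>0$, the map $\Phi$ has a positive definite fixed point.

*Proof.* Let $\delta>0$ and $\eta:=\delta/(\operatorname{tr}\Phi(I)+N\delta)$. The set $\{H:\ \eta I\preceq H,\ \operatorname{tr}H=1\}$ is nonempty, compact and convex. Its elements satisfy $H\preceq I$, so the continuous map

$$H\mapsto\frac{\Phi(H)+\delta I}{\operatorname{tr}(\Phi(H)+\delta I)}$$

sends it into itself. Brouwer's theorem gives $H_\delta$ in this set and $\mu_\delta>0$ with $\Phi(H_\delta)+\delta I=\mu_\delta H_\delta$. Since $\Phi$ preserves determinants, $\mu_\delta\ge1$. Thus $H_\delta\preceq\Phi(H_\delta)+\delta I$.

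Let $H$ be a limit point of $H_\delta$ as $\delta\to0$. It is positive semidefinite with trace 1. Passing to the limit for fixed vectors gives

$$\|x\|_H^2\le\sum_{k=0}^{N-1}\gamma_k\|A(x+y_k)\|_H^2\qquad\text{for all }x\text{ and all }y_k\in F_k. \tag{9}$$

Let $V:=\ker H$, and let $m\ge1$ be its codimension. Taking all $y_k=0$ shows that $Ax\in V$ implies $x\in V$. Since $A$ is regular, $AV=V$.

On $\mathbb R^N/V$, the matrix $A$ induces a regular map $\bar A$, and $H$ induces a positive definite form $\bar H$. We use the basis from Lemma 5(c). For $k\ge m$ the space $F_k$ maps onto the quotient, so the corresponding terms of (9) can be made zero. Minimizing the other terms gives $\bar H\preceq\bar\Phi(\bar H)$, where $\bar\Phi$ is the map (7) in dimension $m$, formed with $\bar A$ and $\sigma_1,\dots,\sigma_m$. Now (8) yields

$$\sigma_1\cdots\sigma_m\le|\det\bar A|\le|\lambda_1\cdots\lambda_m|,$$

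because $\det\bar A$ is a product of $m$ eigenvalues of $A$. For strict data this forces $m=N$.

Hence $H$ is positive definite and $H\preceq\Phi(H)$. Both sides have the same determinant, so they are equal. $\square$

*Proof of Theorem 3(a).* Lemmas 4 and 6 settle strict data with $\sigma_N>0$. Since $[0,\pi]^{N-1}$ is compact, it remains to approximate arbitrary admissible data by such data.

If $\sigma_N>0$, replace $\sigma_1$ by $(1+\delta)\sigma_1$ and $\sigma_N$ by $\sigma_N/(1+\delta)$. The new data are strict.

If $\sigma_N=0$, let $q$ and $r$ be the numbers of nonzero eigenvalues and singular values. Then $q\le r<N$. Replace the zero eigenvalues by $\delta$ and the zero singular values by $\eta>0$, where

$$\sigma_1\cdots\sigma_r\,\eta^{N-r}=|\lambda_1\cdots\lambda_q|\,\delta^{N-q}.$$

For small $\delta$, the inequalities (3) hold for $k\le r$. The one for $k=r$ gives $\eta\le\delta$, and this implies those for $k>r$. The new data are admissible with positive singular values, so the previous case applies. $\square$

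### 3.3. Uniqueness and input weights

In the next two lemmas we assume $\sigma_{N-1}>0$, $\sigma_1>\sigma_N$ and $\varphi,\varphi'\in(0,\pi)^{N-1}$. We write $K=K(\varphi)=Q\Sigma$ and $K'=K(\varphi')=Q'\Sigma$, where $Q$ and $Q'$ are the products from Lemma 5(b) with sign $\varepsilon$. Both $K$ and $K'$ are proper.

**Lemma 7.** Every Hermitian matrix that commutes with $K$ is a multiple of $I$.

*Proof.* Otherwise one of its spectral projectors $\Pi$ has rank $m$ with $0<m<N$. This projector commutes with $K$ and $K^T$, hence with $\Sigma=(K^TK)^{1/2}$. By Lemma 5(c), the vectors $\Pi e_1,\dots,\Pi e_m$ form a basis of its range. They are eigenvectors of $\Sigma$ for $\sigma_1,\dots,\sigma_m$. The same argument applies to $I-\Pi$, so

$$\operatorname{tr}\Sigma=(\sigma_1+\dots+\sigma_m)+(\sigma_1+\dots+\sigma_{N-m}).$$

As $\sigma$ is sorted, this gives $\sigma_j=\sigma_{j+m}$ for all $j\le N-m$. Then $\sigma_1=\sigma_N$, a contradiction. $\square$

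**Lemma 8.** If $K'B=BK$ with $B\in\mathcal T$, then $B$ is a multiple of $I$ and $\varphi=\varphi'$.

*Proof.* The matrix $Z:=Q'^TBQ$ has the same Frobenius norm and determinant as $B$, and $Z\Sigma=\Sigma B$. Hence

$$z_{ij}=\frac{\sigma_i}{\sigma_j}\,b_{ij}\qquad\text{whenever }\sigma_j>0.$$

In particular, $Z$ is upper triangular. If $\sigma_N=0$, the last column of $Z\Sigma=\Sigma B$ gives $b_{iN}=0$ for $i<N$, and the determinants give $z_{NN}=b_{NN}$.

In all cases, $z_{ij}/b_{ij}\ge1$ wherever $b_{ij}\ne0$. Since the Frobenius norms agree, $Z=B$. Thus $B\Sigma=\Sigma B$ and $BQ=Q'B$.

It follows that $B^TB$ commutes with $\Sigma$ and $Q$, hence with $K$. By Lemma 7 it is a multiple of $I$, and so is its Cholesky factor $B$. Therefore $Q=Q'$ and $\varphi=\varphi'$. $\square$

The last lemma is the familiar equality case of (3).

**Lemma 9.** Let the complex matrix $A=\begin{pmatrix}A_1&X\\0&A_2\end{pmatrix}$ have singular values $\sigma$, where $A_1$ is $k\times k$. If $|\det A_1|=\sigma_1\cdots\sigma_k>0$, then $X=0$.

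*Proof.* The matrix $A_1A_1^*+XX^*$ is a principal submatrix of $AA^*$. By interlacing, its determinant is at most $(\sigma_1\cdots\sigma_k)^2=\det(A_1A_1^*)$. Since $A_1A_1^*$ is positive definite, $XX^*=0$. $\square$

*Proof of Theorem 3(b).* If $\sin\varphi_k=0$, then $K(\varphi)$ is block diagonal, and its leading $k\times k$ block has determinant $\pm\sigma_1\cdots\sigma_k$. This is impossible for strict data. So all solutions lie in $(0,\pi)^{N-1}$, and uniqueness follows from Lemmas 4, 5(a) and 8.

For the converse, suppose that equality holds in (3) for some $k<N$. Apply Lemma 9 to a complex Schur form of $K$ that begins with $\lambda_1,\dots,\lambda_k$. This gives an orthogonal projector of rank $k$ that commutes with $K$, contradicting Lemma 7. $\square$

*Proof of Theorem 3(c).* A change of the last entry $d_N$ of $D$ adds a multiple of $w^{in}e_N^T$ to $W$. This does not affect which subspaces containing $w^{in}$ are invariant. We may therefore keep the angles and assume that $D$ is regular.

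Then $K^{-1}$ is lower Hessenberg with nonzero superdiagonal. So $e_N$ is cyclic for $K^{-1}$, and hence for $K$. By Lemma 4 it is cyclic for $W$. Since $W$ is regular, $w^{in}=We_N/d_N$ is cyclic as well. The last column of the pattern has at most three entries. $\square$

### 3.4. Computing the angles

Let the data be strict with $\sigma_N>0$. Other data can be approximated as in section 3.2. The following procedure repeatedly averages $H$ and $\Phi(H)$, without forming either matrix.

> **Algorithm LadderOfNeurons:**
> 1. Start with the companion matrix $A_0:=A$ of $p$.
> 2. Compute the QR decomposition $A_t=Q_tR_t$ with $R_t\in\mathcal T$.
> 3. Compute $B_t\in\mathcal T$ with $B_t^TB_t=\frac12\big(I+R_t^T\Sigma^{-2}R_t\big)$, and set $A_{t+1}:=B_tA_tB_t^{-1}$.
> 4. Repeat steps 2 and 3 until $R_t$ is close to $\Sigma$.
> 5. Read the angles $\varphi^{(t)}$ from $Q_t$ as in Lemma 5(b). Return $W(\varphi^{(t)})$ and $w^{in}=U(\varphi^{(t)})e_N$.

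The returned matrix has exactly the singular values $\sigma$ whenever the iteration is stopped. For $\sigma_1<1$, the Echo State property is thus guaranteed at any accuracy.

### 3.5. Related publications

Algorithms for Theorem 2 were given by Chu (2000) and by Li and Mathias (2001). They also use plane rotations, but their output is triangular or quasi-triangular up to a permutation. Remark 13 shows that this can force a full triangle. Chiang et al. (2018) treat additional constraints on the entries numerically. We know of no earlier realization of all admissible data with $O(N)$ nonzero entries.

Two special cases of Theorem 3 are known. For $\sigma=(1,\dots,1)$, the matrices (4) are real CMV matrices, up to sign conventions (Bunse-Gerstner and Elsner (1991), Cantero et al. (2003)). The ladder pattern is taken from that theory. For $\sigma=(1,\dots,1,s)$, existence and uniqueness correspond to the inverse spectral theorem for truncated CMV matrices of Arlinskiĭ et al. (2008), and to the normalized lattice filters of Gray and Markel (1975). These results rest on the Schur algorithm, which requires $I-W^TW$ to have rank at most one.

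Several tools are borrowed. The reordering in Lemma 4 is the usual proof that Coxeter elements are conjugate. The map $\Phi$ is related to the modified Riccati operator of Sinopoli et al. (2004). Triangular scalings were used to reach prescribed spectra, in a different problem, by Franks (2018). Beasley et al. (1993) proved that an indecomposable orthogonal matrix has at least $4N-4$ nonzero entries. Our lower bound combines a count of that kind with the covering argument of Hansel (1964).

## 4. Convergence, memory and sparsity

The three theorems of this section are proved in the appendix. The first shows that the algorithm needs no initial guess.

**Theorem 10** (Convergence). For strict data with $\sigma_N>0$, the angles $\varphi^{(t)}$ converge to the angles $\varphi$ of Theorem 3, and $\|\varphi^{(t)}-\varphi\|=O(\theta^t)$ for some $\theta<1$ depending on the data. For fixed $\sigma$, the angles are real analytic functions of the coefficients of $p$.

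So the angles are global analytic coordinates on the strict polynomials with a given constant term. One can tune the eigenvalues through this whole range without changing the singular values or the topology.

For data that are not strict, it may happen that no realization has a cyclic vector. Even then the ladder loses nothing against a dense reservoir.

**Theorem 11** (Sparse replacement). For every real $N\times N$ matrix $A$ there are a matrix $W=U(\varphi)\operatorname{diag}(\pm\sigma_1,\dots,\pm\sigma_N)$ with the eigenvalues and singular values of $A$, and a vector $w^{in}$, with the following property. For every $b\in\mathbb R^N$ there is a matrix $T$ such that

$$A^jb=TW^jw^{in}\qquad\text{for all }j\ge0. \tag{10}$$

In particular, $\operatorname{rank}M(W,w^{in})\ge\operatorname{rank}M(A,b)$. In the linear case, the ladder with readout $w^{out}T$ reproduces the output of the network $(A,b,w^{out})$ on every input sequence.

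We turn to optimality. Fix $\sigma$ with $\sigma_1>\sigma_N>0$. The strict polynomials form a nonempty open subset of the hyperplanes $p(0)=\pm\det\Sigma$, which have dimension $N-1$. Consider products of $\Sigma$, signed permutations and at most $N-2$ Givens rotations in arbitrary coordinate planes. They form finitely many smooth families with at most $N-2$ parameters, so they reach only a null set of these polynomials. Hence $N-1$ rotations are needed.

Counting parameters does not explain why about $4N$ connections should be needed. The next bound holds even if the topology is chosen after the data are known.

**Theorem 12** (Lower bound). Let $\sigma=(1,\dots,1,\frac12)$ and $\lambda_1=\dots=\lambda_N=2^{-1/N}$. These data are strict. Every real matrix with these spectra has at least $4N-c_0$ nonzero entries, where $c_0$ is an absolute constant. For $N\ge22$, some row or column has at least four nonzero entries.

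**Remark 13.** The proof gives $c_0=50000$, which we have not optimized. It also shows that every triangular realization of these data has $N(N+1)/2$ nonzero entries. By compactness, the bounds of Theorem 12 persist for all nearby admissible data. They are also invariant under scaling, so they apply to reservoirs with $\sigma_1<1$.

## 5. Examples

### 5.1. Ring and chain

If all angles equal $\pi/2$, then $U(\varphi)$ is a signed permutation matrix of an $N$-cycle. Up to signs and relabeling, $\sigma=(r,\dots,r)$ gives the RingOfNeurons and $\sigma=(r,\dots,r,0)$ gives the ChainOfNeurons of Strauß et al. (2012). The input vector of Theorem 3(c) feeds the first neuron of the chain.

### 5.2. The order of the singular values

Let $N=3$, $\sigma=(1,1,0)$ and $c_k=\cos\varphi_k$. The matrix $G_1G_2\operatorname{diag}(1,1,0)$ has the characteristic polynomial

$$z\big(z^2-c_1(1+c_2)z+c_2\big).$$

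The second factor runs through all real monic quadratics with roots in the closed unit disc. In contrast, $G_1G_2\operatorname{diag}(1,0,1)$ has the polynomial $z(z-c_1)(z-c_2)$, whose roots are always real. So Theorem 3 fails if the singular values are placed in an arbitrary order.

### 5.3. Well conditioned states

Strauß et al. (2012) measure the sensitivity of training to noise by the condition number of the state matrix. For a stable linear network with white input of unit variance, its square is asymptotically the condition number of

$$P=\sum_{j\ge0}W^jw^{in}(W^jw^{in})^T.$$

Take any eigenvalues in the open unit disc, put $s=|\lambda_1\cdots\lambda_N|$, and choose $\sigma=(r,\dots,r,s/r^{N-1})$ with $|\lambda_1|<r\le1$. These data are strict.

For $r=1$ we have $WW^T+(1-s^2)w^{in}(w^{in})^T=I$, so $P=I/(1-s^2)$. This is the known orthonormality of lattice filters. For $r<1$ the tanh network has the Echo State property. By compactness of the angles and continuity of $P$, the condition number of $P$ tends to 1 as $r\to1$.

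### 5.4. Continuous time

For a reservoir $\dot x=Lx+w^{in}u$, the eigenvalues $d_1\ge\dots\ge d_N$ of $(L+L^T)/2$ take the role of the singular values. Here three diagonals suffice.

**Corollary 14.** Let $\mu_1,\dots,\mu_N$ be the roots of a real polynomial, ordered by decreasing real part. Suppose that $\sum_{j\le k}\operatorname{Re}\mu_j\le\sum_{j\le k}d_j$ for all $k$, with equality for $k=N$. Then there is a real skew-symmetric tridiagonal $J$ such that $\operatorname{diag}(d)+J$ has eigenvalues $\mu$.

*Proof.* For $h>0$, the data $\lambda_k=e^{h\mu_k}$, $\sigma_k=e^{hd_k}$ are admissible. Let $K_h=Q_h\Sigma_h$ be a realization of the form (5). Comparing traces gives

$$\sum_k\sigma_k\big(1-(Q_h)_{kk}\big)=\sum_k\big(e^{hd_k}-e^{h\mu_k}\big)=O(h^2).$$

All terms on the left are nonnegative, so $\|Q_h-I\|_F^2=2\sum_k(1-(Q_h)_{kk})=O(h^2)$. Along a sequence $h\to0$, the matrices $(Q_h-I)/h$ converge to some $J$. This limit is skew-symmetric and Hessenberg, hence tridiagonal. Finally, $(K_h-I)/h\to\operatorname{diag}(d)+J$, and the eigenvalues converge to $\mu$. $\square$

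## 6. Conclusions and outlook

A sparse reservoir can have any eigenvalues and singular values that a dense one can have. The LadderOfNeurons provides:

- one topology for all admissible spectra, with at most four incoming and four outgoing connections per neuron
- the least possible number of rotations and, up to a constant, of connections
- unique angles and explicit cyclic input weights for strict data
- an exact replacement, of the same size and with the same spectra, for every linear reservoir with one input

Strauß et al. (2012) suggested that the linear algebra of a reservoir matters more than its topology. Theorems 3 and 11 give this a precise form, and Theorem 12 shows the density below which topology does become a restriction. Three questions remain open.

**Conditioning.** We do not claim that the ladder has the best conditioned states among all reservoirs with the same two spectra. It would be useful to bound its distance from the optimum.

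**Speed of the algorithm.** Theorem 10 concerns exact arithmetic and gives no explicit rate. A bound in terms of the gaps in (3) is missing, as is an analysis of rounding errors.

**Nonlinear networks.** The statements on spectra, sparsity and stability apply to tanh networks, but the exact replacement of outputs is a linear result. We have not run experiments. The ladder makes it possible to test the influence of topology while both spectra are held fixed.

## A. Appendix

**Proof of Theorem 10.** Put $C_0:=I$, $C_{t+1}:=B_tC_t$ and $H_t:=C_t^TC_t$. Then $A_t=C_tAC_t^{-1}$ is proper, and so is $Q_t=A_tR_t^{-1}$. Moreover, $A^TH_tA=(R_tC_t)^T(R_tC_t)$. By (8), step 3 of the algorithm reads

$$H_{t+1}=\Psi(H_t),\qquad\Psi(H):=\tfrac12\big(H+\Phi(H)\big). \tag{11}$$

*Convergence.* By Lemmas 6 and 8, $\Phi$ has a positive definite fixed point $H_*$, unique up to a scalar factor. Choose $a,b>0$ with $aH_*\preceq H_0\preceq bH_*$. Since $\Psi$ is monotone and homogeneous, the same bounds hold for all $H_t$.

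For positive definite $H$, the eigenvalues $y_i$ of $H^{-1}\Phi(H)$ are positive with product 1. Therefore

$$\frac{\det\Psi(H)}{\det H}=\prod_i\frac{1+y_i}2\ge\prod_i\sqrt{y_i}=1,$$

with equality only if $\Phi(H)=H$. So $\det H_t$ increases to a finite limit. By continuity, every limit point $H$ of the sequence satisfies $\det\Psi(H)=\det H$ and is thus a multiple of $H_*$. The limit of the determinants fixes the multiple. Hence $H_t\to C^TC$ for some $C\in\mathcal T$, and $A_t\to CAC^{-1}=K(\varphi)=Q\Sigma$.

*Rate.* Since $CF_k=F_k$, the matrices $Z_t:=C^{-T}H_tC^{-1}$ obey (11) with $A$ replaced by $Q\Sigma$ in (7). We use these coordinates from now on, so that $Z_t\to I$.

Let $X$ be small and symmetric, put $Y:=\Sigma Q^TXQ\Sigma$, and let $P_k$ be the orthogonal projector onto $F_k^\perp$. For $H=I+X$, the $k$-th minimum in (7) is a Schur complement of $\Sigma^2+Y$. Its matrix is $P_k(\Sigma^2+Y)P_k+O(\|X\|^2)$. Summing over $k$ gives $\Phi(I+X)=I+\mathcal LX+O(\|X\|^2)$, where $\mathcal LX$ is symmetric and

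$$(\mathcal LX)_{ij}=\frac{\sigma_j}{\sigma_i}\,(Q^TXQ)_{ij}\qquad(i\le j). \tag{12}$$

The map $\mathcal L$ preserves the trace and does not increase the Frobenius norm. If $\|\frac12(X+\mathcal LX)\|_F=\|X\|_F$, then $\mathcal LX=X$ by strict convexity. In this case no nonzero entry is reduced in (12). So $Q^TXQ=X$, and $X$ commutes with $\Sigma$. By Lemma 7, $X$ is a multiple of $I$.

Consequently, $\frac12(\mathrm{id}+\mathcal L)$ has norm less than 1 on the traceless symmetric matrices. Write $Z_t=c_t(I+X_t)$ with $\operatorname{tr}X_t=0$. Then $X_t\to0$ and

$$X_{t+1}=\tfrac12(X_t+\mathcal LX_t)+O(\|X_t\|^2),$$

so $X_t$ decays geometrically. The matrix $A_t$ is the conjugate of $Q\Sigma$ by the Cholesky factor of $I+X_t$. Thus $A_t$, $Q_t$ and $\varphi^{(t)}$ are smooth functions of $X_t$ and converge geometrically too.

*Analyticity.* The map $\Phi$ sends the manifold of positive definite matrices with determinant 1 into itself, and it depends analytically on the coefficients of $p$. In the above coordinates, its derivative at the fixed point is $\mathcal L$ on the traceless symmetric matrices, where 1 is not an eigenvalue. By the implicit function theorem, the fixed point is analytic in $p$. So are its Cholesky factor and the angles. $\square$

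**Proof of Theorem 11.** Let $m_A$ denote the minimal polynomial of $A$. We show by induction on $N$, for every order of the rotations, that $W$ can be chosen with the spectra of $A$ and with $m_A\mid m_W$. The case $N=1$ is trivial. Call an index $k$ with $1\le k<N$ *tight* if $|\lambda_1\cdots\lambda_k|=\sigma_1\cdots\sigma_k>0$.

*Case 1: some tight $k$ does not separate a conjugate pair.* Apply Lemma 9 to a real Schur form of $A$ that begins with $\lambda_1,\dots,\lambda_k$. It shows that $A$ is orthogonally similar to $A_1\oplus A_2$. The block $A_1$ carries $k$ of the singular values of $A$, with maximal positive product, so these are $\sigma_1,\dots,\sigma_k$. Set $\varphi_k=0$ and apply the induction hypothesis to both blocks, with the induced orders of the rotations. The minimal polynomial of a direct sum is the least common multiple of those of its blocks, so $m_A\mid m_W$.

*Case 2: some tight $k$ separates a conjugate pair.* The relations (3) for $k-1$ and $k+1$ give

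$$\sigma_k\le|\lambda_k|=|\lambda_{k+1}|\le\sigma_{k+1}.$$

All four numbers are therefore equal, and equality holds in (3) at $k-1$ and $k+1$. If $N>2$, one of these indices is tight and Case 1 applies. If $N=2$, the eigenvalues are distinct, so any $W$ from Theorem 3(a) has $m_W=p$.

*Case 3: no index is tight.* Let $r$ be the rank of $A$. If $r\ge N-1$, the data are strict, and Theorem 3(c) gives $m_W=p$.

If $r\le N-2$, then $\lambda_{r+1}=\sigma_{r+1}=0$, and the first $r+1$ entries of $\lambda$ and $\sigma$ are strict data of size $r+1$. Take their realization $W'$ from Theorem 3, or $W'=0$ if $r=0$, and put $W:=W'\oplus0$. Then $m_W(z)=z\prod_{k\le r}(z-\lambda_k)$. The restriction of $A$ to its range has characteristic polynomial $\prod_{k\le r}(z-\lambda_k)$. Hence $m_W(A)=0$, which completes the induction.

Finally, choose $w^{in}$ such that $q(W)w^{in}=0$ holds only for multiples $q$ of $m_W$. Every matrix has such a vector. Since $m_A\mid m_W$, the rule $q(W)w^{in}\mapsto q(A)b$ is a well defined linear map. Any linear extension $T$ to $\mathbb R^N$ satisfies (10). $\square$

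**Proof of Theorem 12.** The data are strict because $2^{-k/N}<1$ for $1\le k<N$. Let $W$ have these spectra, and let $\nu$ be its number of nonzero entries. All diagonal entries are at most 1, and $\operatorname{tr}W=N2^{-1/N}\ge N-\ln2>N-1$. So all diagonal entries are positive.

Let $u$ and $v$ be unit left and right singular vectors with $Wv=\frac12u$, and put $c:=\sqrt3/2$. Then

$$\widetilde W:=\begin{pmatrix}W&-cu\\ cv^T&\frac12\end{pmatrix} \tag{13}$$

is orthogonal. Consider the bipartite graph whose $2N+2$ vertices are the rows and columns of $\widetilde W$, with one edge for each nonzero entry. By orthogonality,

$$\text{two distinct vertices with a common neighbor have a second one.} \tag{14}$$

The graph is connected. Indeed, row $i$ is adjacent to column $i$ for every $i$. A component that avoids the last row would therefore give an orthogonal direct summand of $W$, and hence an eigenvalue of modulus 1.

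*A first count.* Let $m$ be the larger of the degrees of the last row and the last column. By symmetry, assume that it belongs to the last row. Sort the vertices into levels by their distance from this row. The *parents* of a vertex are its neighbors on the previous level. Every edge joins a vertex to one of its parents.

Level 1 consists of $m$ columns with one parent each. Each of the $2N+1-m$ vertices on higher levels has at least two parents, by (14) applied to the vertex and one of its grandparents. Let $E$ be the sum, over these vertices, of the number of parents minus 2. The graph then has $m+2(2N+1-m)+E$ edges. At most $2m-1$ of them lie in the last row or column. Hence

$$\nu\ge4N+3-3m+E. \tag{15}$$

*Three entries per row and column.* Since $W^TW=I-c^2vv^T$, any two columns of $W$ indexed by the support of $v$ have nonzero entries in a common row. If all rows and columns of $W$ have at most three nonzero entries, each column meets at most six others. So $v$ has at most seven nonzero entries. The same holds for $u$, and $m\le8$. Now (15) gives $3N\ge4N-21$, that is, $N\le21$.

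*The general bound.* Call a vertex *heavy* if it has at least three parents. The parent counts of all heavy vertices add up to at most $3E$.

Define a graph $\Gamma$ on level 1 by joining $i$ and $j$ if some row on level 2 has exactly the parents $i$ and $j$. Choose one such row $t_{ij}$ for each edge. Suppose that the edge $ij$ meets another edge $ik$. By (14), $t_{ij}$ and $t_{ik}$ have a common neighbor $q\ne i$, which must lie on level 3. Again by (14), $q$ and $j$ have a common neighbor other than $t_{ij}$. It lies on level 2 and differs from $t_{ik}$. So $q$ is heavy, and $t_{ij}$ is one of its parents. The edges of $\Gamma$ that meet no other edge form a matching, so there are at most $m/2$ of them.

Let $\mathcal R$ consist of the heavy rows on level 2 and the chosen rows $t_{ij}$. Let $S_2$ and $S_3$ be the sums of the parent counts of the heavy vertices on levels 2 and 3. The parent counts of the rows in $\mathcal R$ add up to at most

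$$S_2+2\,(S_3+m/2)\le6E+m. \tag{16}$$

Change the signs of columns so that the last row is nonnegative. Split the parents of each heavy row in $\mathcal R$ into two classes by the signs of its entries, and split the parents of $t_{ij}$ into $\{i\}$ and $\{j\}$. Any two columns on level 1 are orthogonal, while the last row contributes positively to their inner product. So they have opposite signs in some row on level 2. It follows that some row of $\mathcal R$ puts them into different classes.

For each row of $\mathcal R$, independently delete one of its two classes at random. At most one column on level 1 survives. A column that is a parent of $h_j$ rows of $\mathcal R$ survives with probability $2^{-h_j}$. Hence $\sum_j2^{-h_j}\le1$, and convexity gives $\sum_jh_j\ge m\log_2m$. With (16), this yields $E\ge m(\log_2m-1)/6$. By (15),

$$\nu\ge4N-\frac{m(19-\log_2m)}6\ge4N-\frac{2^{19}}{6e\ln2}>4N-50000.$$

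*Triangular realizations.* If $W$ is upper triangular, move the last row of (13) to the top. The result is a proper orthogonal matrix with all subdiagonal entries equal to $2^{-1/N}$. By Lemma 5(b), it is a product of rotations whose sines and cosines are all nonzero, up to the sign of the last column. Every entry on or above its subdiagonal is, up to sign, a product of such sines and cosines. So $W$ has $N(N+1)/2$ nonzero entries. The lower triangular case follows by transposition, which proves the claim in Remark 13. $\square$
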